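# Additional Observations, Resampling and Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**—How much information is lost, in the sense of Le Cam's deficiency, when part of an independent and identically distributed sample is missing, as it is after resampling? It has been known since 1974 that the loss is small if the unknown measure can be estimated well. We prove a converse. Let $r_n^2$ be the minimax risk for squared Hellinger loss. Suppose that the $\chi^2$-divergences of an experiment are bounded by a multiple of its squared Hellinger distances, and that it contains a nontrivial connected subfamily. Then the deficiency of $n$ observations with respect to $n+l\le 2n$ lies between constant multiples of $\min(1,lr_{2n}/\sqrt n)$ and $lr_{n/2}/\sqrt n$. No product structure, convexity or bound on the dimension is needed. For non-atomic experiments with $r_{2n}\asymp r_n$ it follows that resampling $m$ values from $n$ is asymptotically lossless exactly when $m/n-\log(\sqrt n\,r_n)\to\infty$. For Gaussian shifts on Sobolev ellipsoids we also find the exact limiting deficiency.

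Keywords: deficiency, resampling, minimax risk, sample amplification, comparison of experiments.

2020 Mathematics Subject Classification: 62B15, 62C20.

## 1. INTRODUCTION

A resample drawn with replacement misses some of the original observations. Wiklund [16] showed that for non-atomic experiments this accounts for all of the information lost by resampling. To know how many bootstrap replicates are enough, one must therefore know what a few additional observations are worth. Our aim is to determine this without assuming any particular form for the parameter space.

Formally, let $\mathcal E=(P_\theta;\theta\in\Theta)$ be an experiment and let $\mathcal E^{\otimes n}$ consist of $n$ independent observations from it. The deficiency
$$\Delta(n,l)=\delta(\mathcal E^{\otimes n},\mathcal E^{\otimes(n+l)})$$
is the largest reduction in Bayes risk that $l$ further observations can bring, over all priors and all decision problems with loss in $[0,1]$. We show that for a large class of experiments this supremum is governed by a single classical quantity, the minimax risk $r_n^2$ for estimating $P_\theta$ in squared Hellinger distance. Up to constants, and a factor of two in the index of $r_n$,
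$$\Delta(n,l)\asymp\min\Big\{1,\frac{l\,r_n}{\sqrt n}\Big\}.$$

The study of $\Delta(n,l)$ goes back to Torgersen [13], who computed it for some translation experiments. Le Cam [8] bounded it from above in terms of metric dimension. Helgeland [6] and Mammen [9] established the order $l/n$ for exponential families, and Mammen extended the upper bound to experiments satisfying general dimensionality conditions. The resampling rate in [16] is proved under the hypothesis of this order. That paper asks what happens otherwise, and notes how little is known about lower bounds and about the rates that can occur. Wiklund [17] later found $\Delta(n,1)\asymp n^{-1/2}$ for the class of all densities bounded below by a constant.

The same quantity has been studied under the name *sample amplification* by Axelrod, Garg, Sharan and Valiant [2], and by these authors with Han [1]. The latter paper is the closest to ours. It proves a general upper bound in terms of the $\chi^2$-risk of estimation, which is the upper bound we use. Its lower bounds cover product models and a number of particular families, and it gives examples in which amplification and learning in total variation are not comparable. Bansal, Caro and Mahajan [3] give lower bounds for structured discrete classes such as parities. We know of no earlier general lower bound in terms of the minimax risk. Such a bound is our main contribution.

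Our main tool is the logarithm of the posterior probability of the true parameter. Under a least favourable prior, $l$ observations raise it by about $lr_n^2$, while its fluctuations are only of order $\sqrt n\,r_n$. A Markov kernel cannot raise it by more than a bounded amount. No kernel can therefore imitate $l$ observations once $l$ is much larger than $\sqrt n/r_n$. Some of the ingredients are familiar in information theory. The change of measure is of the kind used by Verdú and Han [15]. Polyanskiy and Verdú [11] bound the variance of information densities through Poincaré inequalities. The link between mutual information and estimation risk is central in Yang and Barron [18].

Section 2 fixes notation and Section 3 states the results. Section 4 proves the converse inequality, Theorem 2. Section 5 deduces the two-sided bounds of Theorems 4 and 6, and Section 6 discusses their limits. Appendix A contains two auxiliary lemmas. Appendix B contains the remaining proofs, including that of the exact formula in Theorem 7.

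## 2. NOTATION AND CONVENTIONS

Every experiment is assumed to be dominated by a probability measure $\mu$, with densities $p_\theta$. Total variation $\|P-Q\|$ and deficiency take values in $[0,1]$. We write
$$h^2(P,Q)=\tfrac12\int(\sqrt p-\sqrt q)^2d\mu,\qquad \mathrm{KL}(P,Q)=\int p\log\frac pq\,d\mu,\qquad \chi^2(P,Q)=\int\frac{(p-q)^2}{q}d\mu .$$
Recall that $h^2\le\|P-Q\|\le\sqrt2\,h$ and $2h^2\le \mathrm{KL}\le\chi^2$. Unless otherwise stated, metric notions on $\Theta$ refer to $h(P_\theta,P_\tau)$.

We use three standard descriptions of the deficiency $\delta(\mathcal E,\mathcal F)$, where $\mathcal F=(Q_\theta;\theta\in\Theta)$; see [14, Chapter 6].

- It is the supremum of the deficiencies between the restrictions to finite subsets of $\Theta$.
- It is the supremum of the Bayes risk in $\mathcal E$ minus that in $\mathcal F$, over finitely supported priors, finite decision spaces and losses in $[0,1]$.
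- It is at most $\inf_{\mathsf T}\sup_\theta\|\mathsf TP_\theta-Q_\theta\|$, the infimum being over Markov kernels. Equality holds if $\mathcal F$ has a Polish sample space.

Adjoining the same independent experiment to both arguments does not increase a deficiency. Hence $\Delta(n,l)$ is nonincreasing in $n$. It is nondecreasing in $l$, and the triangle inequality gives
$$\Delta(n,L)\le\lceil L/l\rceil\,\Delta(n,l).\tag{1}$$

An estimator $\hat Q$ is a probability measure whose $\mu$-density depends in a jointly measurable way on the observations. It need not belong to the model. We put
$$r_n^2=\inf_{\hat Q}\sup_\theta\mathbb E_\theta\,h^2(\hat Q,P_\theta),$$
where $\hat Q$ uses $n$ observations, and $r_x=r_{\lceil x\rceil}$ for real $x$. The sequence $r_n$ is nonincreasing and at most one.

The experiment $\mathsf R_m\mathcal E^{\otimes n}$ consists of $m$ values drawn uniformly with replacement from $n$ observations. As in [16], $E_{n,m}=(1-1/n)^m$ is the expected fraction of observations that are missed. Finally, $\Phi$ is the standard normal distribution function.

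## 3. MAIN RESULTS AND EXAMPLES

Let $\nu$ be a finitely supported prior and $p_\nu=\sum_\tau\nu(\tau)p_\tau$. If $\theta\sim\nu$ and $X\sim P_\theta$, the *information density* of one observation is $\iota=\log(p_\theta(X)/p_\nu(X))$. We call $B\ge1$ a *Bernstein constant* for $\mathcal E$ if
$$\mathbb E\,\iota^2\le B\,\mathbb E\,\iota\qquad\text{for every finitely supported }\nu.$$
We call $\mathcal E$ *$K$-regular*, where $K\ge 1$, if
$$\chi^2(P_\theta,P_\tau)\le K\,h^2(P_\theta,P_\tau)\qquad\text{for all }\theta,\tau\in\Theta,$$
and *regular* if this holds for some $K$.

Regularity places no restriction on the dimension or the shape of $\Theta$. Any family with likelihood ratios at most $b$ is $8b$-regular. Another example is the Gaussian shift $(\mathrm N(\theta,I);\theta\in\Theta)$ on $\mathbb R^{\mathbb N}$, for any norm-bounded $\Theta\subset\ell^2$. There $\chi^2=e^{\|\theta-\tau\|^2}-1$ and $h^2=1-e^{-\|\theta-\tau\|^2/8}$.

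**Proposition 1.** *If $p_\theta\le e^\Lambda p_\tau$ for all $\theta,\tau$, then $2+\Lambda$ is a Bernstein constant. If $\mathcal E$ is $K$-regular, then $K$ is a Bernstein constant.*

The central result says that additional observations can be nearly worthless only if the unknown measure can already be estimated.

**Theorem 2.** *Let $\mathcal E$ have Bernstein constant $B$. For all $n\ge0$ and $l\ge1$, with $N=n+l$,*
$$\delta(\mathcal E^{\otimes n},\mathcal E^{\otimes N})\ \ge\ 1-\frac{150\,B\,N}{l^2\,r_N^2}.\tag{2}$$

The bound is read as void if $r_N=0$. Since $B$ grows only logarithmically with the likelihood ratios, an upper bound on the densities suffices at the price of a logarithm.

**Corollary 3.** *There is an absolute constant $C$ such that, if $p_\theta\le e^\Lambda$ for all $\theta$, then (2) holds with $150B$ replaced by $C(1+\Lambda+\log N)$. In particular this applies to every family of distributions on an alphabet of $e^\Lambda$ letters.*

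For regular experiments the lower and upper bounds meet.

**Theorem 4.** *Let $\mathcal E$ be $K$-regular and $1\le l\le n$. If $\Theta$ contains a connected set of diameter at least $n^{-1/2}$, then*
$$c\,\min\Big\{1,\frac{l\,r_{2n}}{\sqrt{Kn}}\Big\}\ \le\ \delta(\mathcal E^{\otimes n},\mathcal E^{\otimes(n+l)})\ \le\ \sqrt{2K}\,\frac{l\,r_{n/2}}{\sqrt n},\tag{3}$$
*where $c=1/4500$. Without the connected set the upper bound still holds, and the lower bound holds after adding $l/n$ to the deficiency.*

Some proviso on the lower bound is necessary. For the two Bernoulli laws with parameters $t$ and $2t$, where $t\ll1/n$, one has $\Delta(n,1)\le t$ but $r_{2n}\asymp\sqrt t$.

Theorem 4 turns minimax rates into deficiency rates. It also identifies the regular experiments that have the parametric rate assumed in [16]. We say that $\Theta$ has *finite metric dimension* if there is an $M$ such that, for every $\varepsilon>0$, no ball of radius $2\varepsilon$ contains more than $M$ points at mutual distances at least $\varepsilon$.

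**Corollary 5.** *Consider regular experiments whose parameter space contains a connected set of positive diameter.*

1. *For each of them $\Delta(n,1)$ lies between constant multiples of $1/n$ and $1/\sqrt n$. Conversely, if $a_n>0$, $na_n$ is nondecreasing and $\sqrt n\,a_n$ is nonincreasing, then $\Delta(n,1)\asymp a_n$ for one of them.*
2. *One has $\Delta(n,1)\asymp1/n$ if and only if $\Theta$ has finite metric dimension.*
3. *If the logarithm of the $\varepsilon$-covering number of $\Theta$ is of order $\varepsilon^{-s}$ for some $s>0$, then $\Delta(n,1)\asymp n^{-1/2-1/(2+s)}$.*

The corresponding statement for resampling answers the question of [16] for regular experiments.

**Theorem 6.** *Let $\mathcal E$ be $K$-regular and non-atomic, on a countably separated sample space. Let $n\ge2$ and suppose that $\Theta$ contains a connected set of diameter at least $n^{-1/2}$. There are absolute constants $c',C'>0$ such that for every $m\ge1$*
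$$c'\min\Big\{1,\sqrt{n/K}\;r_{2n}E_{n,m}\Big\}\le\delta(\mathsf R_m\mathcal E^{\otimes n},\mathcal E^{\otimes n})\le C'\sqrt{Kn}\;r_{n/4}E_{n,m}.\tag{4}$$
*Suppose also that $r_{2n}\asymp r_n$, let $m=m_n$, and put $t_n=m_n/n-\log(\sqrt n\,r_n)$. Then the deficiency tends to zero if and only if $t_n\to\infty$, and it tends to one if $t_n\to-\infty$.*

Thus the critical number of bootstrap replicates of size $n$ is $\log(\sqrt n\,r_n)$, and the transition takes place within a bounded number of replicates. In case 3 of Corollary 5 the critical number is $\frac{s}{4+2s}\log n$. For example, monotone densities on $[0,1]$ with values in $[1/2,2]$ have $s=1$. One more observation is then worth $n^{-5/6}$, and $\frac16\log n$ replicates are needed. For a regular experiment the critical number never exceeds $\frac12\log n$, which is half of the coupon collector's threshold.

In one classical model the constants can be removed entirely. For a Gaussian shift on $\Theta\subset\ell^2$, let $\rho_t^2$ be the minimax risk under squared $\ell^2$ loss for one observation from $\mathrm N(\theta,I/t)$.

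**Theorem 7.** *Let $\mathcal E$ be the Gaussian shift on $\Theta=\{\theta:\sum_i i^{2\beta}\theta_i^2\le1\}$, where $\beta>0$. As $n\to\infty$, uniformly in $l$ and $m$,*
$$\delta(\mathcal E^{\otimes n},\mathcal E^{\otimes(n+l)})=2\Phi\Big(\frac{l\,\rho_{n/2}}{4\sqrt n}\Big)-1+o(1),\tag{5}$$
$$\delta(\mathsf R_m\mathcal E^{\otimes n},\mathcal E^{\otimes n})=2\Phi\Big(\frac{\sqrt n\,\rho_{n/2}}{4}\,e^{-m/n}\Big)-1+o(1).\tag{6}$$

It is the risk at half the sample size that makes these formulas take the same form for every $\beta$.

## 4. DEFICIENCY AND ESTIMATION

In this section we prove Theorem 2 and Corollary 3. By Lemma 12 in Appendix A it is enough to bound Bayes risks.

Fix a finitely supported prior $\pi$ and replace $\Theta$ by its support. This does not increase any deficiency. Let $\theta\sim\pi$ and, given $\theta$, let $X_1,X_2,\dots$ be independent with law $P_\theta$. Let $W_k$ be the posterior probability vector given $X_1,\dots,X_k$, and let $Q_k=\sum_\tau W_k(\tau)P_\tau$, with density $q_k$. Define
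$$Z_k=\log W_k(\theta),\qquad J_k=\mathbb E(Z_k-Z_{k-1}).$$
Since $Z_k\le0$ and $\mathbb P(Z_k<-x)\le|\Theta|e^{-x}$, all moments of $Z_k$ are finite.

The first lemma bounds the fluctuations of $Z_k$ by its rate of growth.

**Lemma 8.** *The sequence $(J_k)_{k\ge1}$ is nonincreasing, and*
$$2\,\mathbb E\,h^2(P_\theta,Q_{k-1})\le J_k\le B,\qquad \mathbb E\operatorname{Var}(Z_k\mid\theta)\le kBJ_k .$$

*Proof.* By Bayes' formula,
$$Z_k-Z_{k-1}=\log\frac{p_\theta(X_k)}{q_{k-1}(X_k)}\quad\text{almost surely}.$$
Hence $J_k=\mathbb E\,\mathrm{KL}(P_\theta,Q_{k-1})\ge2\,\mathbb E\,h^2(P_\theta,Q_{k-1})$. The mixture $Q_k$ minimizes $Q\mapsto\sum_\tau W_k(\tau)\mathrm{KL}(P_\tau,Q)$. Comparing it with $Q_{k-1}$ gives $J_{k+1}\le J_k$.

Given $X_1,\dots,X_{k-1}$, the increment $Z_k-Z_{k-1}$ is the information density for the prior $W_{k-1}$. Therefore
$$J_k^2\le\mathbb E(Z_k-Z_{k-1})^2\le BJ_k,$$
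and in particular $J_k\le B$.

The Efron–Stein inequality [5, Theorem 3.1] states that $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$ for a square integrable function $f$ of independent variables, whenever $f_i$ does not depend on the $i$th variable. Apply it conditionally on $\theta$, with $f=Z_k$ and with $f_i$ the logarithm of the posterior probability of $\theta$ computed without $X_i$. By symmetry each $f-f_i$ has the law of $Z_k-Z_{k-1}$. Averaging over $\theta$ gives the variance bound. □

The second lemma says that, unless the deficiency is close to one, the growth of $Z_k$ cannot much exceed its fluctuations.

**Lemma 9.** *Let $1\le j\le N$ and $\eta>0$, and suppose that $\delta(\mathcal E^{\otimes j},\mathcal E^{\otimes N})<1-\eta$. Then*
$$\mathbb EZ_N-\mathbb EZ_j\le4\sqrt{NBJ_j/\eta}+\log(2/\eta).$$

*Proof.* The statistic $W_N$ takes values in the probability simplex over $\Theta$, which is Polish. There is therefore a Markov kernel that produces from $X_1,\dots,X_j$ a probability vector $W'$ whose law, under each parameter value, is within $1-\eta$ of that of $W_N$.

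Let $m_j=\sum_\tau\pi(\tau)p_\tau^{\otimes j}$. Since $\pi(\tau)p_\tau^{\otimes j}=W_j(\tau)m_j$ and the kernel does not depend on the parameter,
$$\sum_\tau\pi(\tau)\,\mathbb E_\tau\frac{W'(\tau)}{W_j(\tau)}\le\int m_j(x)\,\mathbb E\Big(\sum_\tau W'(\tau)\,\Big|\,x\Big)\,\mu^{\otimes j}(dx)=1.\tag{7}$$

Fix $\tau$, and let $a_k(\tau)$ and $s_k(\tau)$ be the mean and standard deviation of $Z_k$ given $\theta=\tau$. By Chebyshev's inequality and the choice of the kernel,
$$\mathbb P_\tau\big(\log W'(\tau)\ge a_N(\tau)-2s_N(\tau)/\sqrt\eta\big)\ge1-\frac\eta4-(1-\eta)=\frac{3\eta}4,$$
$$\mathbb P_\tau\big(\log W_j(\tau)>a_j(\tau)+2s_j(\tau)/\sqrt\eta\big)\le\frac\eta4 .$$
With probability at least $\eta/2$ we therefore have $W'(\tau)/W_j(\tau)\ge e^{g(\tau)}$, where
$$g=a_N-a_j-2(s_N+s_j)/\sqrt\eta .$$
By (7), $\sum_\tau\pi(\tau)e^{g(\tau)}\le2/\eta$. Jensen's inequality gives $\mathbb E\,g(\theta)\le\log(2/\eta)$. Finally, by Lemma 8, both $\mathbb E\,s_j(\theta)$ and $\mathbb E\,s_N(\theta)$ are at most $\sqrt{NBJ_j}$. □

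The rate $J_j$ in Lemma 9 may be much larger than $J_N$. We get around this by using the lemma for many values of $j$ at once.

*Proof of Theorem 2.* We may assume $\Delta(n,l)<1$. Take any $0<\eta<1-\Delta(n,l)$. We claim that
$$J_N\le\frac{300\,BN}{\eta\,l^2}.\tag{8}$$
For $l=1$ this follows from $J_N\le B$, so let $l\ge2$. Put
$$f_j=\mathbb EZ_N-\mathbb EZ_j=J_{j+1}+\dots+J_N,\qquad j_0=n+\lfloor l/2\rfloor.$$
By Lemma 8, $f_j$ is nonincreasing, $f_j\le NB$ and $f_{j_0}\ge\lceil l/2\rceil J_N$.

If $f_{j_0}<2\log(2/\eta)$, then $J_N\le4\log(2/\eta)/l\le4/(\eta l)$, which implies (8).

Otherwise $f_j\ge2\log(2/\eta)$ for all $n<j\le j_0$. Lemma 9 applies to each such $j$, because $\delta(\mathcal E^{\otimes j},\mathcal E^{\otimes N})\le\Delta(n,l)$. With $A=64NB/\eta$ it gives $f_j^2\le AJ_j$. Hence $f_{j-1}=f_j+J_j\ge f_j(1+f_j/A)$, and so
$$\frac1{f_j}-\frac1{f_{j-1}}\ge\frac1{A+f_j}\ge\frac{\eta}{65NB}.$$
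Summing over $n<j\le j_0$ yields
$$\lceil l/2\rceil J_N\le f_{j_0}\le\frac{65NB}{\eta\lfloor l/2\rfloor}.$$
Since $\lfloor l/2\rfloor\lceil l/2\rceil\ge2l^2/9$ for $l\ge2$, this proves (8).

By Lemma 8 the estimator $Q_{N-1}$ has Bayes risk at most $150BN/(\eta l^2)$. This holds for every finitely supported prior, so Lemma 12 gives $r_N^2\le150BN/(\eta l^2)$. Letting $\eta$ increase to $1-\Delta(n,l)$ proves (2). □

*Proof of Corollary 3.* If $r_N<2/N$, the bound is void for $C\ge4$. Otherwise put $t=N^{-2}$ and consider the experiment with densities $p_\theta'=(1-t)p_\theta+t$. Mark its quantities with a prime. Its likelihood ratios are at most $e^\Lambda N^2$, so $2+\Lambda+2\log N$ is a Bernstein constant for it.

We have $h^2(P_\theta,P_\theta')\le\|P_\theta-P_\theta'\|\le t$. It follows that $r_N'\ge r_N-1/N\ge r_N/2$ and $\Delta(n,l)\ge\Delta'(n,l)-2/N$. Now apply Theorem 2 and note that $2/N\le2N/(l^2r_N^2)$. □

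## 5. BOUNDS IN THE REGULAR CASE

We now prove Theorems 4 and 6. The upper bound is the one-step case of the shuffling construction in [1, Section 4 of the first arXiv version]. We include its short proof.

**Lemma 10.** *If $\hat Q$ is an estimator based on $k\le n$ observations, then*
$$\Delta(n,1)\le\frac12\Big(\frac{\sup_\theta\mathbb E_\theta\,\chi^2(\hat Q,P_\theta)}{n+1-k}\Big)^{1/2}.$$

*Proof.* Assume that the right-hand side is finite. Compute $\hat Q$ from the first $k$ observations, draw one value from it, and insert this value at a uniformly chosen position among the remaining observations. Given the first $k$ observations, the other entries have density
$$\frac1{n+1-k}\sum_{j=k+1}^{n+1}\frac{d\hat Q}{dP_\theta}(x_j)$$
with respect to $P_\theta^{\otimes(n+1-k)}$. This density has mean one and variance $\chi^2(\hat Q,P_\theta)/(n+1-k)$. The conditional total variation distance is at most half its standard deviation. Average over the first $k$ observations and use Jensen's inequality. □

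Theorem 2 says nothing when $nr_n^2$ is below a constant. In that range two parameter values suffice, and no regularity is needed.

**Lemma 11.** *If $\Theta$ contains a connected set of diameter at least $n^{-1/2}$, then $\Delta(n,l)\ge l/(180n)$ for $1\le l\le n$.*

*Proof.* By connectedness the experiment contains measures $P,Q$ with $h^2(P,Q)=1/(32n)$. Then
$$\|P^{\otimes n}-Q^{\otimes n}\|\le\sqrt{2n}\,h(P,Q)=\tfrac14,\qquad\|P^{\otimes45n}-Q^{\otimes45n}\|\ge1-e^{-45/32}\ge\tfrac34 .$$
The Bayes risk for testing $P$ against $Q$ with equal prior weights thus falls by at least $1/4$ between these two sample sizes. Hence $\Delta(n,44n)\ge1/4$. Apply (1), with $\lceil44n/l\rceil\le45n/l$. □

*Proof of Theorem 4.* For the upper bound, restrict to a finite subset of $\Theta$. Take an estimator based on $k=\lceil n/2\rceil$ observations and move it to the nearest measure in this subset. This at most doubles its Hellinger error. By regularity we obtain estimators whose $\chi^2$-risk exceeds $4Kr_{n/2}^2$ by arbitrarily little. Since $n+1-k\ge n/2$, Lemma 10 gives $\Delta(n,1)\le r_{n/2}\sqrt{2K/n}$. The bound for general $l$ follows from (1).

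For the lower bound assume $r_{2n}>0$ and put
$$x=\frac{l\,r_{2n}}{\sqrt{Kn}},\qquad L=\Big\lceil\frac{25\sqrt{Kn}}{r_{2n}}\Big\rceil\le\frac{26\sqrt{Kn}}{r_{2n}} .$$
Suppose first that $L\le n$. Proposition 1 and Theorem 2 give $\Delta(n,L)\ge1-300/625>1/2$. If $l\ge L$, then also $\Delta(n,l)\ge1/2$. If $l<L$, then (1) gives $\Delta(n,l)\ge l/(4L)\ge x/104$.

Suppose instead that $L>n$. Then $x<25\,l/n$. This proves the version with $l/n$ added. In the presence of the connected set, Lemma 11 gives $\Delta(n,l)\ge x/4500$. □

*Proof of Theorem 6.* Let $U$ be the number of observations missed by the resample, and put $u=\mathbb EU=nE_{n,m}$ and $l=\lceil u/2\rceil$. By Lemma 13, $\operatorname{Var}U\le u$. The Paley–Zygmund inequality gives $\mathbb P(U\ge l)\ge u/(4(1+u))$.

Write $z=r_{2n}/\sqrt{Kn}\le1$, and note that $(1+u)/3\le l\le n$. By Lemma 13, monotonicity of $\Delta$ and Theorem 4,
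$$\delta(\mathsf R_m\mathcal E^{\otimes n},\mathcal E^{\otimes n})\ge\frac{u}{4(1+u)}\,\Delta(n,l)\ge\frac{c\,u}{4(1+u)}\min\{1,lz\}\ge\frac c{12}\min\{1,uz\}.$$
This is the lower bound in (4).

For the upper bound let $d=\Delta(\lceil n/2\rceil,1)$. On the event $U\le n/2$ we have $\Delta(n-U,U)\le Ud$. By Markov's inequality and Lemma 11, the complementary event has probability at most $2u/n\le360\,ud$. By Lemma 13 the deficiency is therefore at most $361\,ud$. Theorem 4 gives $d\le2r_{n/4}\sqrt{K/n}$, which completes the proof of (4).

We have $e^{-m/(n-1)}\le E_{n,m}\le e^{-m/n}$. If $t_n\to\infty$, the upper bound in (4) thus tends to zero. Along a subsequence on which $t_n$ is bounded above we have $m_n=O(n\log n)$, so that $E_{n,m_n}\sim e^{-m_n/n}$. The lower bound in (4) then stays away from zero.

Finally let $t_n\to-\infty$. Then $y=ur_n/\sqrt n\to\infty$, and hence $u\to\infty$. Lemma 13, Chebyshev's inequality and Theorem 2 give
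$$\delta(\mathsf R_m\mathcal E^{\otimes n},\mathcal E^{\otimes n})\ge\mathbb P(U\ge l)\,\Delta(n-l,l)\ge1-\frac4u-\frac{600K}{y^2}\to1 .\qquad\square$$

## 6. CONCLUDING REMARKS

The two halves of Theorem 4 can be used separately. Lower bounds pass from any subexperiment to the whole experiment, and Lemma 10 needs only one good estimator. For instance, consider all densities on $[0,1]$ bounded below by $b\in(0,1)$. Lemma 10, with the uniform distribution as estimator, gives $\Delta(n,1)=O(n^{-1/2})$. Theorem 4, applied to the densities between $b$ and $2-b$, gives the matching lower bound. This recovers the rate in [17].

The upper bound in (3) cannot hold for all experiments, since $r_n\le1$ while $\Delta(n,1)$ can stay away from zero [8]. We have not determined whether the logarithm in Corollary 3 is necessary, and we have not tried to optimize the numerical constants.

For experiments with atoms the lower bound in (4) remains valid, but our proof of the upper bound does not. A repeated value in the resample may then also have been repeated in the sample, and this second source of loss is not measured by $\Delta(n,l)$.

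## APPENDIX A: AUXILIARY RESULTS

The first lemma is a standard form of the minimax theorem.

**Lemma 12.** *The number $r_n^2$ is the supremum, over finitely supported priors, of the Bayes risk for squared Hellinger loss.*

*Proof.* Let $G$ be the set of nonnegative $g\in L^2(\mu^{\otimes n}\otimes\mu)$ such that $\int g(x,y)^2\mu(dy)\le1$ for almost all $x$. It is convex, closed and bounded, hence weakly compact. Put
$$R(\theta,g)=1-\iint p_\theta^{\otimes n}(x)\sqrt{p_\theta(y)}\,g(x,y)\,\mu(dy)\,\mu^{\otimes n}(dx).$$
If $g^2$ is the density of an estimator, this is its risk. Every $g\in G$ is bounded above by the square root of such a density, so infima over $G$ and over estimators agree.

The map $R(\theta,\cdot)$ is affine. Truncating $p_\theta^{\otimes n}$ shows that on $G$ it is a uniform limit of weakly continuous maps, so it is weakly continuous. Sion's minimax theorem [12] now allows the infimum over $G$ to be exchanged with the supremum over finitely supported priors. □

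The second lemma collects what we need from Theorem 9 and Proposition 10 of [16].

**Lemma 13.** *Let $n\ge2$ and let $U$ be the number of indices missed in $m$ uniform draws from $\{1,\dots,n\}$. Then $\operatorname{Var}U\le\mathbb EU=nE_{n,m}$. If $\mathcal E$ is non-atomic on a countably separated space, then for $0\le l\le n$*
$$\mathbb P(U\ge l)\,\Delta(n-l,l)\le\delta(\mathsf R_m\mathcal E^{\otimes n},\mathcal E^{\otimes n})\le\mathbb E\,\Delta(n-U,U).$$
*The first inequality holds for every experiment.*

*Proof.* The indicators of missing two given indices are negatively correlated, since $(1-2/n)^m\le(1-1/n)^{2m}$. This gives the variance bound.

Let $\mathcal M$ be the experiment in which one draws $U$ and then observes $\mathcal E^{\otimes(n-U)}$. Theorem 9 of [16] states that $\delta(\mathsf R_m\mathcal E^{\otimes n},\mathcal E^{\otimes n})\ge\delta(\mathcal M,\mathcal E^{\otimes n})$, with equality in the non-atomic, countably separated case.

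For a given prior and decision problem let $b(k)$ be the Bayes risk in $\mathcal E^{\otimes k}$. It is nonincreasing in $k$, and the Bayes risk in $\mathcal M$ is $\mathbb E\,b(n-U)$. Thus
$$\mathbb P(U\ge l)\big(b(n-l)-b(n)\big)\le\mathbb E\,b(n-U)-b(n)\le\mathbb E\,\Delta(n-U,U).$$
Take the supremum over priors and decision problems. □

## APPENDIX B: ADDITIONAL PROOFS

*Proof of Proposition 1.* Put $\psi(x)=e^{-x}-1+x$. For $x\le0$ we have $\psi(x)\ge x^2/2$. For $x\ge0$ the inequality $e^{-x}\ge(2-x)/(2+x)$ gives $\psi(x)\ge x^2/(2+x)$. Under the first hypothesis $\iota\le\Lambda$, and in any case $\mathbb Ee^{-\iota}\le1$. Hence
$$\mathbb E\iota^2\le(2+\Lambda)\,\mathbb E\psi(\iota)\le(2+\Lambda)\,\mathbb E\iota.$$

For the second statement let $\theta,\tau$ be independent with law $\nu$, and let $P_\nu$ have density $p_\nu$. The inequality $x\log^2x\le(x-1)^2$, convexity of $\chi^2$ and regularity give
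$$\mathbb E\iota^2\le\mathbb E\,\chi^2(P_\theta,P_\nu)\le\mathbb E\,\chi^2(P_\theta,P_\tau)\le K\,\mathbb E\,h^2(P_\theta,P_\tau).$$
The last expectation is the variance of the $L^2(\mu)$-valued variable $\sqrt{p_\theta}$. It is therefore at most
$$\mathbb E\|\sqrt{p_\theta}-\sqrt{p_\nu}\|_2^2=2\,\mathbb E\,h^2(P_\theta,P_\nu)\le\mathbb E\,\mathrm{KL}(P_\theta,P_\nu)=\mathbb E\iota.\qquad\square$$

*Proof of Corollary 5.* The bounds in part 1 follow from Lemma 11, Theorem 4 and $r_n\le1$.

For the converse put $\varepsilon_n=\sqrt n\,a_n/a_1$ and $k_n=\lceil n\varepsilon_n^2\rceil$. Then $\varepsilon_n\le1$ is nonincreasing, $k_n$ is nondecreasing, $k_n\le2n\varepsilon_n^2$ and $\varepsilon_{2n}\ge\varepsilon_n/\sqrt2$. Let $\Theta\subset\ell^2$ be the union over $j$ of the centred balls of radius $\varepsilon_j$ in the first $k_j$ coordinates. It is bounded and connected. The Gaussian shift on $\Theta$ is thus regular. It satisfies $r_n\asymp\rho_n$, since the two distances are comparable on $\Theta$ and estimators can be moved into $\Theta$ at the cost of a constant factor.

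Projecting the sample mean onto the first $k_n$ coordinates gives $\rho_n^2\le k_n/n+\varepsilon_n^2\le3\varepsilon_n^2$. On the other hand, $\Theta$ contains the cube $\{\pm(2n)^{-1/2}\}^{k_n}$. Under the uniform prior on this cube, each coordinate contributes a fixed multiple of $1/n$ to the Bayes risk. Hence $r_n\asymp\varepsilon_n$, and Theorem 4 gives $\Delta(n,1)\asymp a_n$.

For part 2, Theorem 4 and Lemma 11 show that $\Delta(n,1)\asymp1/n$ if and only if $nr_n^2$ is bounded. Finite metric dimension implies that $nr_n^2$ is bounded, by the theorem of Le Cam and Birgé [4, 7].

Conversely, suppose that a ball of radius $2\varepsilon$ contains $M$ points at mutual distances at least $\varepsilon$. Their Kullback–Leibler divergences are at most $16K\varepsilon^2$. Take $n=\lfloor\log M/(64K\varepsilon^2)\rfloor$. For large $M$, Fano's inequality shows that every rule for identifying the true point from $n$ observations has average error probability at least $1/2$. Thus $r_n^2\ge\varepsilon^2/8$ and $nr_n^2\ge\log M/(1024K)$. If $nr_n^2$ is bounded, so is $M$.

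In part 3, Kullback–Leibler divergence and squared Hellinger distance are comparable on $\Theta$. In this situation metric entropy of order $\varepsilon^{-s}$ gives $r_n\asymp n^{-1/(2+s)}$ by [18], and Theorem 4 applies. □

*Proof of Theorem 7.* By sufficiency, $\mathcal E^{\otimes n}$ is equivalent to observing $Y=\theta+\xi/\sqrt n$, where $\xi$ has independent standard normal coordinates. Fix $\gamma\in(0,1]$ and put
$$b_i=\min(1,\omega i^\beta),\qquad\lambda_i=1-b_i,\qquad D=\sum_i\lambda_i,$$
where $\omega>0$ is the unique solution of
$$2\sum_ib_i\lambda_i=\gamma n\omega^2.\tag{9}$$
Comparison of sums with integrals shows that $\sum_i b_i\lambda_i\to\infty$ and $D\sim c_\beta(\gamma n)^{1/(2\beta+1)}$ for some $c_\beta>0$. Pinsker's theorem [10] states that $\rho_{n/2}^2\sim2D/n$ when $\gamma=1$.

The deficiency and the main term in (5) are both monotone in $l$. It therefore suffices to consider sequences with $l\rho_{n/2}/(2\sqrt n)\to s\in(0,\infty)$, and to show that the deficiency tends to $2\Phi(s/2)-1$. Define $\eta$ by $1-\eta=\sqrt{n/(n+l)}$. Then $\eta\to0$ and
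$$\eta\sqrt{2D}\to s_\gamma:=s\gamma^{1/(4\beta+2)}.$$

*Upper bound.* Take $\gamma=1$ and transform $Y$ into $((1-\eta b_i)Y_i)_i$. In the coordinates $V=\sqrt{n+l}\,(y-\theta)$ the target law is standard normal. The transformed observation has independent coordinates $\mathrm N(u_i,(1+t_i)^2)$, where
$$u_i=-\frac{\eta}{1-\eta}\sqrt n\,b_i\theta_i,\qquad t_i=\frac{\eta}{1-\eta}\lambda_i .$$
For $\theta\in\Theta$, (9) gives $n\sum_i b_i^2\theta_i^2\le n\omega^2=2\sum_i b_i\lambda_i$. Hence
$$S^2:=\sum_i(u_i^2+2t_i^2)\le\frac{2D\eta^2}{(1-\eta)^2}\to s^2.$$
Since $\max_it_i\to0$, a Taylor expansion shows that under the target law the log-likelihood ratio is
$$\sum_i\big(u_iV_i+t_i(V_i^2-1)\big)-\frac{S^2}2+o_P(1),$$
uniformly in $\theta$. The sum has characteristic function
$$\prod_j(1-2\mathrm izt_j)^{-1/2}\exp\Big(-\mathrm izt_j-\frac{z^2u_j^2}{2(1-2\mathrm izt_j)}\Big)=e^{-z^2S^2/2+o(1)} .$$
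The total variation distance is the expectation of $(1-\text{likelihood ratio})_+$. Along any sequence of parameters with $S\to S_0$ it thus tends to $2\Phi(S_0/2)-1\le2\Phi(s/2)-1$.

*Lower bound.* Take $\gamma<1$. From here on, sums run over the indices with $\lambda_i>0$. For these indices let the $\theta_i$ be independent $\mathrm N(0,2\lambda_i/(nb_i))$, and let all other coordinates vanish. By (9), $\sum i^{2\beta}\theta_i^2$ has mean $\gamma$ and variance at most $2/\sum b_i\lambda_i$. So $\theta\in\Theta$ with probability tending to one. Define
$$H(\theta,y)=n\sum\big(\lambda_i(y_i-\theta_i)^2-b_i\theta_i(y_i-\theta_i)\big).$$

We first show that no kernel can make $H$ appreciably smaller than $H(\theta,Y)$. Write the output of an arbitrary kernel as $Y+z$. Then
$$H(\theta,Y+z)-H(\theta,Y)=n\sum\Big(\lambda_iz_i^2+z_i\big(2\lambda_iY_i-(1+\lambda_i)\theta_i\big)\Big).$$
Given $(Y,z)$, the $\theta_i$ are independent and normal, with means $2\lambda_iY_i/(1+\lambda_i)$ and variances $2\lambda_i/(n(1+\lambda_i))$. The displayed difference is therefore conditionally normal, with mean $A=n\sum\lambda_iz_i^2$ and variance at most $4A$. Its Laplace transform at $1/2$ is then at most one, and Markov's inequality gives
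$$\mathbb P\big(H(\theta,Y+z)<H(\theta,Y)-x\big)\le e^{-x/2}\qquad(x>0).\tag{10}$$

Next, with independent standard normal variables $\zeta_i$, independent of $\xi$,
$$H(\theta,Y)=\sum\big(\lambda_i\xi_i^2-\sqrt{2\lambda_ib_i}\,\zeta_i\xi_i\big).$$
This has mean $D$ and variance $2D$. The third absolute central moment of the $i$th term is $O(\lambda_i)$. By Lyapunov's theorem, $(H(\theta,Y)-D)/\sqrt{2D}$ converges in law to $\mathrm N(0,1)$.

The mean of $n+l$ observations can be represented as $Y^*=\theta+(1-\eta)\xi/\sqrt n$, and
$$H(\theta,Y^*)=H(\theta,Y)-2\eta D+o_P(\sqrt D).$$
So $(H(\theta,Y^*)-D)/\sqrt{2D}$ converges in law to $\mathrm N(-s_\gamma,1)$.

Consider the event $H\le D-\frac12s_\gamma\sqrt{2D}$. Its probability under $Y^*$ tends to $\Phi(s_\gamma/2)$. By (10) with $x=D^{1/4}$, its probability under the output of any kernel is at most $\Phi(-s_\gamma/2)+o(1)$, uniformly in the kernel. Since the prior concentrates on $\Theta$, the deficiency is at least $2\Phi(s_\gamma/2)-1-o(1)$. Letting $\gamma\uparrow1$ proves (5).

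*Resampling.* By monotonicity in $m$ it suffices to consider sequences along which the argument of $\Phi$ in (6) has a limit in $(0,\infty)$. Then $\mathbb EU\sim ne^{-m/n}$ tends to infinity and is $o(n)$. By the variance bound of Lemma 13, $U/\mathbb EU\to1$ in probability.

Apply the two inequalities of Lemma 13, taking $l=\lceil(1-\varepsilon)\mathbb EU\rceil$ in the first. Evaluate both sides by (5), using $\rho_{(n-l)/2}\sim\rho_{n/2}$ for $l=o(n)$. Letting $\varepsilon\downarrow0$ gives (6). □
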